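\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{charter,fullpage}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}{\operatorname{step}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill{\small$\blacksquare$}\end{trivlist}}

\begin{document}

\title{A Quasi-Polynomial Approximation Scheme for the Worst-Case Makespan of Mode Transitions upon Uniform Multiprocessor Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long jobs released together can occupy $m$ {\em uniform} processors under a work-conserving scheduler with fixed but unknown job priorities. For every platform, we give a closed-form upper bound within a factor $2-1/m$ of the worst-case makespan, and we compute one within $1+\varepsilon$ in quasi-polynomial time for each fixed $\varepsilon>0$. The same accuracy is reached for the instant at which any given number of processors are idle, in polynomial time if the ratio of the speeds is bounded by a constant and in quasi-polynomial time if it is polynomially bounded.
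\end{abstract}

\section{Introduction}

When a multi-mode real-time system leaves one of its operating modes, some jobs of that mode are still unfinished. The tasks of the next mode have to wait until these jobs release enough processors, and they may wait only for a limited time. Certifying a mode transition therefore requires an upper bound on $\step_j$, the first instant at which $j$ of the $m$ processors are free of old jobs. The last of these instants, $\step_m$, is the {\em makespan}.

If the job priorities are decided at run-time, the bound must hold for every priority order. Any excess over the true worst case may cause a correct system to be rejected. We ask how small this excess can be made upon processors of different speeds.

\paragraph{Related work.} Upon identical processors, the protocols of Nelis, Goossens and Andersson~\cite{NGA} rely on Graham's bound~\cite{Graham}. Meumeu Yomsi, Nelis and Goossens~\cite{MNG} carried these protocols over to uniform platforms. Their Theorem~2 bounds every $\step_j$ for unknown priorities, and they left open which order maximizes the makespan. Two further makespan bounds appear in~\cite{NMAG}. Another one follows from the analysis of parallel tasks by Jiang, Guan, Long and Yi~\cite{Jiang}, which uses the parameter $\lambda_\pi$ of~\cite{FGB}. Sun, Kloda and Caccamo~\cite{Sun} bound response times upon uniform platforms by linear programming. We know of no earlier efficiently computable bound proved to be within a constant factor of the worst-case makespan upon all uniform platforms.

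Approximation schemes are known for minimizing the largest load and for maximizing the smallest load of parallel machines~\cite{HS,Woeginger,ES}. They assign each job to one machine. In our problem jobs migrate as faster processors become free, so a solution is an order and not an assignment.

\paragraph{This research.} We improve Theorem~2 of~\cite{MNG} in two ways.
\begin{itemize}
\item Theorem~\ref{thm:lp} gives polynomial-time bounds which, for every $j$, are never larger than those of~\cite{MNG}. For the makespan, they are within a factor $2-1/m$ of the worst case upon every platform, and so is a closed form which extends Graham's bound. The makespan bounds of~\cite{MNG,NMAG,Jiang} can all be too large by a factor $\Omega(\sqrt m)$ on the same instance.
\item Theorem~\ref{thm:main}, our main result, computes an upper bound on $\step_j$ together with a priority order that attains it up to a factor $1+\varepsilon$. For the makespan, the running time is $2^{O(\varepsilon^{-2}\log^4(m/\varepsilon))}$ times a polynomial in the input size, whatever the speeds. For the other values of $j$ it also depends on the ratio of the speeds. It is polynomial, for all $j$ and any number of processors, when this ratio and $\varepsilon$ are fixed.
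\end{itemize}
The exact problem is strongly NP-hard (Lemma~\ref{lem:hard}). Testing a trial value, rounding geometrically and merging small jobs are standard techniques~\cite{HS,Woeginger,ES}, as is rounding the states of a dynamic program~\cite{Sahni}. The new ingredient of the scheme is Lemma~\ref{lem:few}: the idle instants of the processors can be tracked along any order, with a small total error, while keeping only a few distinct values at a time.

\paragraph{Paper organization.} Section~\ref{sec:model} fixes the model, and Section~\ref{sec:obs} collects its basic properties. Section~\ref{sec:tests} explains how the bounds enter the validity tests. Section~\ref{sec:bounds} proves the two theorems. Section~\ref{sec:comp} compares them with earlier bounds, and Section~\ref{sec:concl} states what remains open.

\section{Model of computation}\label{sec:model}

\subsection{Job and platform specifications}

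We keep the model of~\cite{MNG}. The platform $\pi$ has speeds $0<s_1\le\dots\le s_m$. A set $J$ of $n\ge m$ jobs with positive requirements is released at time $0$. All data are rational. It is convenient to index from the top, so we write
\[
v_i\equals s_{m+1-i}\quad(1\le i\le m),\qquad v_i\equals0\quad(i>m),
\]
and we denote the requirements by $p_1\ge\dots\ge p_n$, with $p_{n+1}\equals0$. Let $V_i\equals v_1+\dots+v_i$ and $P_a\equals p_1+\dots+p_a$, with $V_i=0$ for $i\le0$. Logarithms are in base $2$.

\subsection{Scheduler specifications}

The scheduler is work-conserving and Fixed-Job-Priority (FJP). It is thus described by an {\em order} $\sigma$ of the jobs, highest priority first. At every instant, the $i$-th unfinished job of $\sigma$ runs at speed $v_i$. Migrations have no cost.

Let $x_k(\sigma)$ be the $k$-th largest completion time, and let $x(\sigma)=(x_1(\sigma),\dots,x_m(\sigma))$. For auxiliary sets with fewer than $m$ jobs, the missing entries are $0$. Exactly the $i$ fastest processors are busy when $i\le m$ jobs are unfinished, so $x_k(\sigma)=\step_{m+1-k}$. The quantities to be bounded are
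\[
F_k\equals\max_\sigma x_k(\sigma),\qquad k=1,\dots,m.
\]
In particular, $F_1$ is the worst-case makespan.

\section{Definitions and observations}\label{sec:obs}

A job has no influence on those of higher priority, so a schedule can be built by adding one job at a time. The next definition is a compact form of the recurrence in Theorem~1 of~\cite{MNG}. Inequalities between vectors, the addition of a scalar, and the minimum $\wedge$ with a scalar are taken entrywise.

\begin{definition}[States]
A {\em state} is a real vector $x=(x_1\ge\dots\ge x_m)$. Its {\em work function} is
\[
w_x(t)\equals\sum_{i=1}^m(v_i-v_{i+1})\max(t-x_i,0).
\]
For $q>0$, let $f(x,q)$ be the unique $t>x_m$ with $w_x(t)=q$. Let $x\oplus t$ be the state formed by the $m$ largest of $x_1,\dots,x_m,t$, and let $\Phi_q(x)\equals x\oplus f(x,q)$.
\end{definition}

The function $w_x$ is convex. Its right slope at $t$ is $v_{N+1}$, where $N$ is the number of entries of $x$ larger than $t$. This is the speed offered at time $t$ to a new job of lowest priority. Hence $x(\sigma)$ is obtained from the zero state by applying $\Phi_q$ for the successive requirements $q$ of $\sigma$.

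The monotonicity statements below are forms of the predictability of FJP schedulers~\cite{CG}.

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}
\item[(i)] $f(x,q)$ and $\Phi_q(x)$ are nondecreasing in $x$ and in $q$, and $\Phi_q(x)\ge x$.
\item[(ii)] $x_m+q/v_1\le f(x,q)\le x_m+q/v_m$, and $\Phi_{q+cv_m}(x)\le\Phi_q(x)+c$ for $c\ge0$.
\item[(iii)] $\Phi_q(x+c)=\Phi_q(x)+c$ for real $c$, and $\Phi_{cq}(cx)=c\,\Phi_q(x)$ for $c>0$.
\item[(iv)] $\Phi_q(x)\wedge T=\Phi_q(x\wedge T)\wedge T$ for real $T$.
\item[(v)] $\sum_iv_i\Phi_q(x)_i=q+\sum_iv_ix_i$.
\item[(vi)] For a fixed order, no job completes earlier if speeds are lowered or the slowest processors are removed.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $w_x$ is nonincreasing in $x$, vanishes up to $x_m$, and has slopes in $[v_m,v_1]$ afterwards. This gives (i) and (ii), and (iii) is read off the definition. On $(-\infty,T]$ the functions $w_x$ and $w_{x\wedge T}$ coincide, which gives (iv).

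For (v), write $\sum_iv_ix_i=\sum_i(v_i-v_{i+1})(x_1+\dots+x_i)$. Inserting $t$ raises $x_1+\dots+x_i$ by $\max(t-x_i,0)$, so it raises the whole sum by $w_x(t)$.

For (vi), use induction along the order. If no predecessor of a job completes earlier, then at no instant is that job offered a higher speed.
\end{proof}

By (i) and (iii), an additive error in a state is never amplified by the jobs that follow. We use this fact repeatedly.

\begin{lemma}\label{lem:hard}
Computing $F_1$ is strongly NP-hard, even upon identical processors. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a number in $[F_1,(1+\varepsilon)F_1]$ in time polynomial in the input size and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Take an instance of {\sc 3-Partition}~\cite{GJ}: $3m$ integers in $(Z/4,Z/2)$ with sum $mZ$, where $m\ge2$. Use them as requirements upon $m$ unit-speed processors, and add a job of requirement $Z$. Migrations can be ignored here.

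A job of requirement $q$ waits only while all processors run other jobs. It thus completes by $((m+1)Z-q)/m+q\le2Z$. Completion at $2Z$ requires that $q=Z$ and that the other jobs fill every processor exactly up to time $Z$, which yields a partition. Conversely, given a partition, lay each part out on one processor, order the jobs by their starting times, and put the extra job last. The makespan is then $2Z$. Since $F_1$ is an integer, the accuracy $\varepsilon=1/(2Z)$ decides the instance.
\end{proof}

\section{Validity tests for protocols SUM-MSO and AUM-MSO}\label{sec:tests}

In a mode transition, $J$ contains one job per old-mode task, with its worst-case execution time. By Lemma~\ref{lem:basic}(i), shorter or missing jobs delay no $\step_j$. The test of~\cite{MNG} for the synchronous protocol SUM-MSO compares an upper bound on $\step_m$ with the earliest enablement deadline of the new mode. The test for the asynchronous protocol AUM-MSO takes upper bounds on all the $\step_j$ as input. The bounds below can be used in both without any other change.

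An accuracy guarantee also gives a meaning to a rejection. Suppose that the test for SUM-MSO fails with a bound of at most $\alpha\,x_1(\sigma)$. Then the order $\sigma$ of $J$ does miss an enablement deadline once all speeds are divided by $\alpha$. We obtain this with $\alpha=2-1/m$ and with $\alpha=1+\varepsilon$. As in~\cite{MNG}, every order is regarded as possible, although a particular scheduler may produce only some of them.

\section{Determination of the upper-bounds}\label{sec:bounds}

\subsection{Upper-bounds in polynomial time}

In our notation, Theorem~2 of~\cite{MNG} states that $F_k\le H_k$, where
\[
H_k\equals\frac1{V_k}\Big(P_n-\sum_{i=k+1}^m v_i\,\frac{P_n-P_{i-1}}{V_m}\Big).
\]
For independent jobs, Theorem~1 of~\cite{Jiang} states that $F_1\le(P_n+\lambda_\pi p_1)/V_m$, where $\lambda_\pi\equals\max_{i\le m}(V_m-V_i)/v_i$. The analyses of~\cite{Jiang,Sun} divide time according to the number of busy processors, and constrain the total work and the work of one job or path. We follow this idea, but impose one constraint for each number of jobs.

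\begin{lemma}\label{lem:constraints}
Fix an order, and let $\tau_i$ be the length of time during which exactly $i$ jobs are unfinished. Then $x_k=\sum_{i\ge k}\tau_i$, and
\begin{equation}\label{eq:lp}
\sum_{i=1}^n\tau_i\,(V_i-V_{i-a})\le P_a\qquad(a=1,\dots,n).
\end{equation}
\end{lemma}

\begin{proof}
At least $k$ jobs are unfinished exactly during $[0,x_k)$. Now consider the $a$ jobs that complete last. When $i$ jobs are unfinished, they share the total speed $V_i$. Exactly $\max(i-a,0)$ of them are not among the last $a$, and those receive at most $V_{i-a}$. The last $a$ jobs thus receive at least $V_i-V_{i-a}$, and their requirements sum to at most $P_a$.
\end{proof}

\begin{definition}[$\Lambda_k$ and $B_k$]
Let $\Lambda_k$ be the maximum of $\sum_{i\ge k}\tau_i$ over all $\tau_1,\dots,\tau_n\ge0$ that satisfy~(\ref{eq:lp}). Let
\[
B_k\equals\sum_{a=1}^n(p_a-p_{a+1})\,W_k(a),\qquad\text{where}\quad W_k(a)\equals\min_{k\le b\le m}\frac{a+b-k}{V_b}.
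\]
\end{definition}

Both can be computed in polynomial time. To measure their accuracy we use the Shortest-Job-First order, which is known not to be the worst one in general~\cite{MNG}.

\begin{lemma}\label{lem:sjf}
The order $\sigma_0=(p_n,\dots,p_1)$ satisfies $x_1(\sigma_0)\ge\sum_{a=1}^n(p_a-p_{a+1})\,a/V_a$.
\end{lemma}

\begin{proof}
Under $\sigma_0$ the jobs complete in priority order. When $i$ jobs are unfinished, they are $p_1,\dots,p_i$, and $p_a$ runs at speed $v_{i+1-a}$. Hence $p_a=\sum_{i\ge a}\tau_iv_{i+1-a}$. Define $\gamma_1,\dots,\gamma_n$ by the triangular system
\begin{equation}\label{eq:renewal}
\sum_{a=1}^i\gamma_av_{i+1-a}=1\qquad(i=1,\dots,n),
\end{equation}
and let $\Gamma_a=\gamma_1+\dots+\gamma_a$. Then
\[
x_1(\sigma_0)=\sum_i\tau_i=\sum_a\gamma_ap_a=\sum_a(p_a-p_{a+1})\Gamma_a.
\]
We have $\gamma_1=1/v_1$. Subtracting consecutive equations gives $v_1\gamma_i=\sum_{a<i}\gamma_a(v_{i-a}-v_{i+1-a})$ for $i\ge2$, so every $\gamma_i$ is nonnegative. Adding the first $b$ equations gives $b=\sum_{a\le b}\gamma_aV_{b+1-a}\le\Gamma_bV_b$. The lemma follows.
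\end{proof}

System~(\ref{eq:renewal}) is a renewal equation, and $\Gamma_b\ge b/V_b$ is a discrete form of a classical estimate for renewal functions~\cite{Erickson}.

\begin{theorem}\label{thm:lp}
For every job set, every uniform platform and every $k$,
\[
F_k\le\Lambda_k\le\min(B_k,H_k).
\]
For the makespan, we also have $\Lambda_1\le(P_n+\lambda_\pi p_1)/V_m$ and
\[
B_1\le\Big(2-\frac1m\Big)x_1(\sigma_0)\le\Big(2-\frac1m\Big)F_1.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:constraints} gives $F_k\le\Lambda_k$. Each bound on $\Lambda_k$ is a nonnegative combination of the constraints~(\ref{eq:lp}).

{\em The bound $B_k$.} The function $W_k$ is concave and increasing, and $W_k(0)=0$. Let $d_a=W_k(a)-W_k(a-1)$ for $1\le a\le n$, and $d_{n+1}=0$. Multiply constraint $a$ by $d_a-d_{a+1}\ge0$ and add. The right-hand side is $\sum_ad_ap_a=B_k$, and the coefficient of $\tau_i$ is $\sum_{a\le i}d_av_{i+1-a}\ge0$. It suffices to show that this coefficient is at least $1$ for $i\ge k$.

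Let $b$ attain the minimum in $W_k(i)$. Then $d_i\ge1/V_b$, so $d_a\ge1/V_b$ for all $a\le i$. Consequently
\begin{align*}
\sum_{a\le i}d_av_{i+1-a}
&=\frac{V_i}{V_b}+\sum_{a\le i}\Big(d_a-\frac1{V_b}\Big)v_{i+1-a}
\ \ge\ \frac{V_i}{V_b}+\Big(W_k(i)-\frac i{V_b}\Big)v_i\\
&=\frac{V_i+(b-k)v_i}{V_b}\ \ge\ \frac{V_{i+b-k}}{V_b}\ \ge\ 1.
\end{align*}

{\em The bound $H_k$.} Constraint $a$ implies $\sum_{l\le a}\tau_lV_l\le P_a$. Take this inequality with weight $V_k/V_m$ for $a=n$, and with weight $v_i/V_m$ for $a=i-1$, where $k<i\le m$. The right-hand sides add up to $V_kH_k$. For $l\ge k$, the coefficient of $\tau_l$ is
\[
\frac{V_l(V_k+V_m-V_l)}{V_m}=V_k+\frac{(V_l-V_k)(V_m-V_l)}{V_m}\ge V_k.
\]

{\em The bound with $\lambda_\pi$.} Add constraint $n$ to $\lambda_\pi$ times constraint $1$, and use $V_i+\lambda_\pi v_i\ge V_m$.

{\em Accuracy.} Choosing $b=\min(a,m)$ gives $W_1(a)\le(a+b-1)/V_a\le(2-1/m)\,a/V_a$. Lemma~\ref{lem:sjf} completes the proof.
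\end{proof}

Upon unit-speed processors, $B_1=p_1+(P_n-p_1)/m$ is Graham's bound. With $m$ unit jobs we get $B_1=2-1/m$ and $F_1=1$, so the factor is exact for $B_1$.

\subsection{Upper-bounds within a factor $1+\varepsilon$}

Throughout this section $0<\delta\le1/60$. We first simplify the platform and the small jobs. We then show that few states need to be considered, and search among them.

\begin{lemma}\label{lem:platform}
Fix $k$. Remove the processors of speed less than $\delta v_k/m$, and round the other speeds down to the form $v_1(1+\delta)^{-i}$ with $i$ an integer. Let $x'(\sigma)$ be the final state upon the new platform. Then every order $\sigma$ satisfies
\[
x_k(\sigma)\le x'_k(\sigma)\le(1+\delta)^2x_k(\sigma).
\]
\end{lemma}

\begin{proof}
Let $x=x(\sigma)$. Suppose that $m'\ge k$ processors remain, and let $y$ be the final state upon them before rounding. By Lemma~\ref{lem:basic}(vi), $y_i\ge x_i$ for $i\le m'$. By Lemma~\ref{lem:basic}(v),
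\[
v_k(y_k-x_k)\le\sum_{i\le m'}v_i(y_i-x_i)=\sum_{i=m'+1}^mv_ix_i\le\delta v_kx_k.
\]
Dividing all speeds by $1+\delta$ multiplies all completion times by $1+\delta$. Hence Lemma~\ref{lem:basic}(vi) gives $y_k\le x'_k(\sigma)\le(1+\delta)y_k$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $J_0\cup G$ and $J_0\cup G'$ be two job sets. Suppose that $G$ and $G'$ have the same total requirement, and that each of their jobs requires at most $\theta v_m$. From any order $\sigma$ of the first set, one can compute in polynomial time an order $\sigma'$ of the second with $x(\sigma')\ge x(\sigma)-2\theta$.
\end{lemma}

\begin{proof}
We go through $\sigma$ and build $\sigma'$ along the way. Let $x$ be the current state of $\sigma$. Let $z$ be the current state of $\sigma'$ when it is started from $(2\theta,\dots,2\theta)$. We maintain
\begin{equation}\label{eq:inv}
x\le z\le x+2\theta.
\end{equation}
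If the next job of $\sigma$ is in $J_0$, we append it to $\sigma'$. This preserves~(\ref{eq:inv}) by Lemma~\ref{lem:basic}(i) and (iii).

Suppose that it is in $G$ and completes at $f$. Then $f\le x_m+\theta$, and the new state is $x^+=x\oplus f$. As long as $z_m<f$ and $G'$ has an unused job, we append such a job to $\sigma'$. Each of them completes before $f+\theta\le x_m+2\theta$, so $z\le x^++2\theta$ holds throughout. The loop ends in one of two ways.
\begin{enumerate}
\item We reach $z_m\ge f$. Then $z_i\ge\max(x_i,f)\ge x^+_i$ for all $i$.
\item All of $G'$ has been used. Then Lemma~\ref{lem:basic}(v) gives $\sum_iv_iz_i\ge\sum_iv_i(x^+_i+2\theta)$, which forces $z=x^++2\theta$.
\end{enumerate}
In both cases~(\ref{eq:inv}) holds for $x^+$. At the end we append the unused jobs of $G'$, which does not lower $z$. By Lemma~\ref{lem:basic}(iii), $x(\sigma')=z-2\theta\ge x(\sigma)-2\theta$.
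\end{proof}

A state may have $m$ distinct entries, so there are too many states to enumerate. Rounding to a coarse grid after each job does not help, because the errors add up. We shall instead round each completion time at a precision adapted to its job, and coarsen the whole state only after it has advanced by much more than the precision given up.

\begin{definition}[Simple states]\label{def:simple}
Suppose that $v_m=1$ and that the platform has $D$ distinct speeds. Let
\[
h\equals\lceil\log(v_1/\delta^2)\rceil,\qquad A\equals2Dh/\delta,\qquad Q\equals2+2hA.
\]
A state is {\em simple} if its entries are multiples of $2^{-h}$ in $[0,1]$ and take at most $Q$ distinct values.
\end{definition}

\begin{lemma}\label{lem:few}
Suppose that $v_m=1$, and let $\sigma=(q_1,\dots,q_N)$ be an order of requirements that are all at least $\delta$. There exist simple states $z^0=0,z^1,\dots,z^N$ such that
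\[
z^i\le\Phi_{q_i}(z^{i-1})\quad(1\le i\le N)\qquad\text{and}\qquad z^N\ge(x(\sigma)\wedge1)-2\delta.
\]
\end{lemma}

\begin{proof}
Let $I=\{r\le m: v_r>v_{r+1}\}$, so that $|I|=D$ and $m\in I$. We call the entries $z_r$ with $r\in I$ the {\em fronts} of a state $z$. The slope of $w_z$ changes only at fronts. An {\em $\ell$-cell} is an interval $[c2^{-\ell},(c+1)2^{-\ell})$ with $c$ an integer.

\medskip\noindent{\em Construction.} We keep a counter $M$, initially $0$. Step $i$ starts from $z=z^{i-1}$ and $q=q_i$, and consists of an insertion followed by cleanings.

For the insertion, let $f=f(z,q)$. Let $y$ be the largest front smaller than $f$, and let $u$ be the slope of $w_z$ on $(y,f)$. Then
\begin{equation}\label{eq:near}
f-y\le q/u.
\end{equation}
Let $\ell^*$ be the least nonnegative integer with $2^{-\ell^*}\le\delta q/u$. Since $\delta q/u\ge\delta^2/v_1$, we have $\ell^*\le h$. Round $f$ down to a multiple $g'$ of $2^{-\ell^*}$, and let $g=g'\wedge1$. By convexity, $w_z(g')\ge q-u2^{-\ell^*}\ge(1-\delta)q$. Therefore
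\begin{equation}\label{eq:g}
f(z,(1-\delta)q)\wedge1\ \le\ g\ \le\ f.
\end{equation}
Replace $z$ by $z\oplus g$, and add to $M$ the resulting increase of $\sum_{r\in I}z_r$.

Next, for each $\ell\in\{0,\dots,h-1\}$ such that $\lfloor2^\ell M/A\rfloor$ has just increased, round all entries down to multiples of $2^{-\ell}$. We call this an {\em $\ell$-cleaning}. The outcome is $z^i$. Its entries are multiples of $2^{-h}$ in $[0,1]$, and $z^i\le\Phi_q(z^{i-1})$ by~(\ref{eq:g}).

\medskip\noindent{\em Total error.} Charge $2^{-\ell}$ for each $\ell$-cleaning. Let $E_i$ be the total charge of the first $i$ steps, let $E=E_N$, and let $M_N$ be the final value of $M$. There are at most $2^\ell M_N/A$ cleanings of level $\ell$, so $E\le hM_N/A$. The insertions raise the sum of the fronts by $M_N$, the cleanings lower it by at most $DE$, and it ends at no more than $D$. Hence $M_N\le D(1+E)$. It follows that $E\le\delta(1+E)/2$, and so $E\le\delta$.

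Let $\xi^i$ be the exact state after the requirements $(1-\delta)q_1,\dots,(1-\delta)q_i$. We claim that $z^i\ge(\xi^i\wedge1)-E_i$. This is clear for $i=0$. If it holds for $i-1$, then~(\ref{eq:g}) and Lemma~\ref{lem:basic}(i), (iii) and (iv) give
\[
z^{i-1}\oplus g\ \ge\ \Phi_{(1-\delta)q_i}(z^{i-1})\wedge1\ \ge\ (\xi^i\wedge1)-E_{i-1}.
\]
The cleanings of step $i$ lower each entry by at most $E_i-E_{i-1}$, which proves the claim. As $\xi^N=(1-\delta)x(\sigma)$, we obtain $z^N\ge(x(\sigma)\wedge1)-2\delta$.

\medskip\noindent{\em Number of values.} Every entry of $z^i$ other than $0$ and $1$ is the midpoint of an $\ell$-cell for some $\ell\in\{0,\dots,h-1\}$. Fix $i$ and $\ell$. It suffices to show that at most $2A$ midpoints of $\ell$-cells occur in $z^i$.

Let $i_0\le i$ be the last step with an $\ell$-cleaning, or $0$ if there is none. All entries of $z^{i_0}$ are multiples of $2^{-\ell}$. During steps $i_0+1,\dots,i$, the counter reaches no new multiple of $A2^{-\ell}$. Thus it grows by less than $A2^{-\ell}$, and every cleaning in these steps has a level larger than $\ell$. Such a cleaning leaves each entry in its $\ell$-cell.

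For $r\in I$, let $\mu_r$ be the total increase of $z_r$ caused by the insertions of these steps. Then $\sum_{r\in I}\mu_r<A2^{-\ell}$, and throughout these steps
\begin{equation}\label{eq:front}
z^{i_0}_r\le z_r\le z^{i_0}_r+\mu_r.
\end{equation}

Now take an entry of $z^i$ that is not a multiple of $2^{-\ell}$. It stems from a value $g$ inserted after step $i_0$, which was not a multiple of $2^{-\ell}$ either. For that insertion we therefore had $g=g'$ and $\ell^*>\ell$. So the entry lies in the same $\ell$-cell as the corresponding $f$. Moreover $2^{-\ell}>\delta q/u$ by the minimality of $\ell^*$, and~(\ref{eq:near}) gives $y<f<y+2^{-\ell}/\delta$. Since $y$ was a front, (\ref{eq:front}) places $f$ in one of the intervals
\[
\big[z^{i_0}_r,\ z^{i_0}_r+\mu_r+2^{-\ell}/\delta\big),\qquad r\in I.
\]
Each of them starts at the boundary of an $\ell$-cell. Together they meet at most
\[
\sum_{r\in I}\big(2^\ell\mu_r+1/\delta+1\big)\le A+D/\delta+D\le2A
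\]
such cells, and each cell has one midpoint.
\end{proof}

\begin{lemma}\label{lem:test}
Consider a platform with $D$ distinct speeds, and let $R=v_1/v_m$. Given $k$ and $T>0$, one can either correctly report that $F_k<T$, or find an order $\sigma$ with $x_k(\sigma)\ge(1-12\delta)T$. The running time is $(mR/\delta)^{O(D\delta^{-1}\log^2(R/\delta))}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Choose the units of time and work so that $T=1$ and $v_m=1$. Transform $J$ into a set $J^*$ as follows.
\begin{enumerate}
\item[(a)] Lower to $v_1$ every requirement above $v_1$.
\item[(b)] While two requirements are less than $\delta$, replace them by their sum.
\item[(c)] If one requirement less than $\delta$ remains, raise it to $\delta$.
\item[(d)] Round every requirement up to the form $\delta(1+\delta)^i$ with $i$ an integer.
\end{enumerate}
By Lemma~\ref{lem:basic}(ii) and (iv), operation (a) leaves $x(\sigma)\wedge1$ unchanged for every order. Lemma~\ref{lem:small} with $\theta=2\delta$ carries orders across (b), in either direction, with a loss of at most $4\delta$. Operations (c) and (d) lower no entry of the final state. By Lemma~\ref{lem:basic}(i)--(iii), operation (c) adds at most $\delta$ to each entry, and (d) multiplies it by at most $1+\delta$. We draw two conclusions.
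\begin{enumerate}
\item If $F_k\ge1$, then some order of $J^*$ has $x_k\ge1-4\delta$.
\item An order of $J^*$ with $x_k\ge1-6\delta$ can be converted into an order of $J$ with
\[
x_k\ge\frac{1-6\delta}{1+\delta}-\delta-4\delta\ge1-12\delta.
\]
\end{enumerate}

At most $V_m/\delta$ jobs of $J^*$ can complete by time $1$. So if $|J^*|\ge m+V_m/\delta$, every order of $J^*$ has $x_k\ge1$, and we convert any of them. Otherwise $J^*$ has $O(mR/\delta)$ jobs, with $O(\delta^{-1}\log(R/\delta))$ distinct requirements.

In this case, form the directed graph whose vertices are the pairs $(S,z)$, where $S$ is a sub-multiset of the requirements of $J^*$ and $z$ is a simple state. It has an arc from $(S,z)$ to $(S+\{q\},z')$ whenever $z'\le\Phi_q(z)$. Search for a path from $(\emptyset,0)$ to a vertex $(J^*,z)$ with $z_k\ge1-6\delta$.

If $F_k\ge1$, such a path exists by the first conclusion and Lemma~\ref{lem:few}. Hence we may report $F_k<1$ when there is none. If there is one, its arcs define an order $\sigma^*$ of $J^*$, and $x(\sigma^*)\ge z$ by Lemma~\ref{lem:basic}(i). We convert $\sigma^*$ by the second conclusion.

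There are $(mR/\delta)^{O(\delta^{-1}\log(R/\delta))}$ choices for $S$. A simple state is given by at most $Q$ values and their multiplicities, so there are at most $\big((2^h+1)(m+1)\big)^Q$ choices for $z$. Since $2^h=O(R/\delta^2)$ and $Q=O(D\delta^{-1}\log^2(R/\delta))$, the graph can be built and searched in the stated time.
\end{proof}

\begin{theorem}\label{thm:main}
Let $J$ be a set of $n\ge m$ jobs released together upon a uniform platform $\pi=[s_1,\dots,s_m]$. Let $1\le j\le m$ and $0<\varepsilon\le1/2$, and define
\[
\rho\equals\min\Big(\frac{s_m}{s_1},\ m\,\frac{s_m}{s_j}\Big).
\]
A deterministic algorithm computes a number $U_j$ and an order $\sigma$ such that
\begin{itemize}
\item $\step_j\le U_j$ under every work-conserving FJP scheduler, and
\item $\step_j\ge U_j/(1+\varepsilon)$ under the order $\sigma$.
\end{itemize}
Its running time is $(m\rho/\varepsilon)^{O(\varepsilon^{-2}\log^3(\rho/\varepsilon))}$ times a polynomial in the input size.
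\end{theorem}

\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Let $k=m+1-j$ and $\delta=\varepsilon/30$. Let $\pi'$ be the platform of Lemma~\ref{lem:platform}, and let $F'_k$ be the worst case upon it. Its largest speed is $v_1$, its speed ratio is $R\le2\rho/\delta$, and it has $D=O(\delta^{-1}\log(\rho/\delta))$ distinct speeds.

Apply Lemma~\ref{lem:test} upon $\pi'$ to $T=(1+\delta)^ip_n/v_1$ for $i=0,1,\dots$, until it first reports $F'_k<T$. Let $U_j$ be that value of $T$. We have $p_n/v_1\le F'_k\le P_n/v_1$. Thus the first trial returns an order, and the search stops at the latest when $(1-12\delta)T>P_n/v_1$. There are $O(\delta^{-1}\log(2P_n/p_n))$ trials, which gives the running time.

By Lemma~\ref{lem:platform}, $F_k\le F'_k<U_j$. Let $\sigma$ be the order returned for $T=U_j/(1+\delta)$. By Lemma~\ref{lem:platform} again,
\[
x_k(\sigma)\ge\frac{1-12\delta}{(1+\delta)^3}\,U_j\ge(1-15\delta)\,U_j=\Big(1-\frac\varepsilon2\Big)U_j\ge\frac{U_j}{1+\varepsilon}.
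\]
The theorem follows.
\end{proof}

\begin{corollary}
Upon every uniform platform, an upper bound within a factor $1+\varepsilon$ of the worst-case makespan can be computed in time $2^{O(\varepsilon^{-2}\log^4(m/\varepsilon))}$ times a polynomial in the input size. For fixed $\varepsilon$ and arbitrary $m$, such bounds on all the $\step_j$ can be computed in polynomial time if $s_m/s_1$ is bounded by a constant, and in quasi-polynomial time if $s_m/s_1$ is bounded by a polynomial in the input size.
\end{corollary}

\begin{proof}
We have $\rho\le m$ for $j=m$, and $\rho\le s_m/s_1$ for every $j$.
\end{proof}

\section{Comparison with earlier bounds}\label{sec:comp}

We show that even the smallest of the earlier makespan bounds has no constant guarantee. Let $K\ge2$ be an integer and $m=n=K^2+2$. Take one processor of speed $1$, $K^2$ processors of speed $1/K$ and one of speed $1/K^2$. Let $p_a=v_a$ for all $a$, and write $V=V_m=P_n=K+1+K^{-2}$.

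We have $W_1(1)=1$. Choosing $b=K^2+1$ gives $W_1(n)\le(2K^2+2)/(K+1)\le2K$. Hence
\[
F_1\le B_1\le(1-1/K)+W_1(n)/K<3.
\]
The earlier bounds behave as follows.
\begin{itemize}
\item Since $\sum_{i>1}v_i(P_n-P_{i-1})=\frac12\big((V-1)^2+\sum_{i>1}v_i^2\big)\le\frac12V(V-1)$, the bound of~\cite{MNG} satisfies $H_1\ge(V+1)/2>K/2$.
\item Each of the two further bounds of~\cite{NMAG} consists of $v_1^{-1}\sum_ap_a(1-\kappa)^{a-1}$ plus nonnegative terms, with $\kappa=s_1/s_m$ for one and $\kappa=\min_is_i/(s_1+\dots+s_i)$ for the other. Here $\kappa\le K^{-2}$ in both cases, so both are at least $(K+1)(1-K^{-2})^{K^2}>K/4$.
\item The vector with $\tau_2=K$ and all other entries zero satisfies the constraints $a=1$ and $a=n$ of~(\ref{eq:lp}). Any bound derived from these two constraints alone is thus at least $K$. This includes the bound of~\cite{Jiang}.
\end{itemize}
All of them exceed the worst-case makespan by a factor of at least $K/12=\Omega(\sqrt m)$.

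\section{Conclusion and Future work}\label{sec:concl}

Upon any uniform platform, the worst-case makespan under unknown job priorities can be bounded within $2-1/m$ by a closed form, and within any fixed factor $1+\varepsilon$ in quasi-polynomial time. Each bound comes with an order that attains it up to that factor. This answers approximately the question of~\cite{MNG} on the worst priority assignment, whose exact form is strongly NP-hard.

Some questions remain. We have not obtained a polynomial-time approximation scheme for arbitrary platforms. For $j<m$, we prove no accuracy guarantee for the bounds of Theorem~\ref{thm:lp}, and the time bound of Theorem~\ref{thm:main} is not quasi-polynomial when $s_m/s_j$ is exponentially large. Finally, the exponent of the scheme is too large for direct use, so $\Lambda_k$ and $B_k$ are the bounds suited to design tools.

\begin{thebibliography}{99}

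\bibitem{CG}
{\sc Cucu-Grosjean, L., and Goossens, J.}
Predictability of fixed-job priority schedulers on heterogeneous multiprocessor real-time systems.
{\em Information Processing Letters 110\/} (2010), 399--402.

\bibitem{ES}
{\sc Epstein, L., and Sgall, J.}
Approximation schemes for scheduling on uniformly related and identical parallel machines.
{\em Algorithmica 39\/} (2004), 43--57.

\bibitem{Erickson}
{\sc Erickson, K.~B.}
The strong law of large numbers when the mean is undefined.
{\em Transactions of the American Mathematical Society 185\/} (1973), 371--381.

\bibitem{FGB}
{\sc Funk, S., Goossens, J., and Baruah, S.}
On-line scheduling on uniform multiprocessors.
{\em Proc. 22nd IEEE Real-Time Systems Symposium\/} (2001), 183--192.

\bibitem{GJ}
{\sc Garey, M.~R., and Johnson, D.~S.}
{\em Computers and Intractability}. Freeman, 1979.

\bibitem{Graham}
{\sc Graham, R.~L.}
Bounds on multiprocessing timing anomalies.
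{\em SIAM Journal on Applied Mathematics 17\/} (1969), 416--429.

\bibitem{HS}
{\sc Hochbaum, D.~S., and Shmoys, D.~B.}
A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach.
{\em SIAM Journal on Computing 17\/} (1988), 539--551.

\bibitem{Jiang}
{\sc Jiang, X., Guan, N., Long, X., and Yi, W.}
Semi-federated scheduling of parallel real-time tasks on multiprocessors.
arXiv:1705.03245 (2017).

\bibitem{MNG}
{\sc Meumeu Yomsi, P., Nelis, V., and Goossens, J.}
Scheduling multi-mode real-time systems upon uniform multiprocessor platforms.
arXiv:1004.3687 (2010).

\bibitem{NGA}
{\sc Nelis, V., Goossens, J., and Andersson, B.}
Two protocols for scheduling multi-mode real-time systems upon identical multiprocessor platforms.
{\em Proc. 21st Euromicro Conference on Real-Time Systems\/} (2009), 151--160.

\bibitem{NMAG}
{\sc Nelis, V., Meumeu Yomsi, P., Andersson, B., and Goossens, J.}
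Global scheduling of multi-mode real-time applications upon multiprocessor platforms.
arXiv:1102.2094 (2011).

\bibitem{Sahni}
{\sc Sahni, S.}
Algorithms for scheduling independent tasks.
{\em Journal of the ACM 23\/} (1976), 116--127.

\bibitem{Sun}
{\sc Sun, B., Kloda, T., and Caccamo, M.}
Response time analysis for fixed-priority preemptive uniform multiprocessor systems.
{\em Proc. 36th Euromicro Conference on Real-Time Systems}, LIPIcs 298 (2024), article 17.

\bibitem{Woeginger}
{\sc Woeginger, G.~J.}
A polynomial-time approximation scheme for maximizing the minimum machine completion time.
{\em Operations Research Letters 20\/} (1997), 149--154.

\end{thebibliography}
\end{document}
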